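# The Entropy Cost of Beating the Expurgated Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far an ensemble of codes must depart from random coding before its error exponent exceeds the expurgated exponent. We consider discrete memoryless channels with distinct rows and no zero-error capacity, and constant-composition codes with $M$ codewords of length $n$ at a positive rate below the critical rate. A fraction at least $n^{-O(M)}$ of these codes come within a polynomial factor of the expurgated bound. We prove that the fraction that beat it by a sufficiently large polynomial factor is at most $e^{-cnM}$, with $c>0$. This holds for every such channel inside the straight-line portion of the bound. At lower rates it holds whenever a matrix of powers of Bhattacharyya coefficients is positive definite, which covers all binary-input channels in the class. In these cases an ensemble, even one with dependent codewords, must give up $c$ nats of entropy per code symbol to improve the exponent by any amount. If the matrix has a negative eigenvalue there is no such gap, and an improvement of $\epsilon$ costs $O(\epsilon)$. These alternatives cover all but finitely many rates. The gap extends to i.i.d. ensembles with a locally optimal input distribution, and we give $c$ explicitly for the binary symmetric channel.

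## I. Introduction

Above the critical rate, the random-coding exponent of a discrete memoryless channel (DMC) meets the sphere-packing bound [1], [2]. Below it, the best exponent is in general unknown. The benchmark there is Gallager's expurgated exponent [1], which we use in the constant-composition form of Csiszár, Körner and Marton [3]. Converse results that match it at positive rates are scarce. They cover particular ensembles, such as independent codewords on the straight-line portion [4] and random Gilbert–Varshamov codes [5], or particular channels and rates [6]. Jelinek [7] showed that non-product input distributions cannot improve Gallager's bound when a certain matrix is nonnegative definite. That result concerns the bound rather than the error probability.

A second line of work treats the exponent of a random code as a random variable. Its typical value was found by Barg and Forney [8] for the binary symmetric channel (BSC) and by Merhav [9] for constant-composition codes. Tamir, Merhav, Weinberger and Guillén i Fàbregas [10] bounded both tails and found that the upper tail is doubly exponential. Truong, Cocco, Font-Segura and Guillén i Fàbregas [11] studied concentration for i.i.d. and constant-composition ensembles, and gave a doubly exponential bound on the probability that the union bound beats the expurgated exponent. Related bounds for random Gilbert–Varshamov codes are in [12].

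The authors of [11] conclude that a better exponent requires a better ensemble. This raises the question of how different that ensemble must be. Existing tail bounds cannot answer it. The double exponent in the upper bound of [10] never exceeds the rate, and that scale does not separate $e^{-M}$, the order of the probability that a random code is already expurgated, from $e^{-nM}$, the order of the probability of a single codebook.

We work at the finer scale $nM$. The results of Sec. III concern DMCs with distinct rows and no zero-error capacity, at positive rates below the critical rate.

- Theorem 1 shows that the cost per codeword of a low error probability jumps from $O(\log n)$ to $\Omega(n)$ within a polynomial factor of the expurgated bound. At low rates it assumes the strict form of Jelinek's condition. For the i.i.d. ensemble it also assumes a locally optimal input distribution.
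- Under the same assumptions, Corollary 1 determines the best exponent of all ensembles within a fixed small divergence per symbol of random coding. Corollary 2 shows that selecting and editing random codewords cannot improve it.
- For constant-composition codes at low rates, Theorem 2 shows that beating the exponent by a fixed amount always costs order $n$ or more per codeword, but that the jump disappears when Jelinek's matrix has a negative eigenvalue.
- Theorem 3 gives an explicit lower bound on the jump for the BSC.

Sec. IV contains the non-asymptotic tool behind these results.

- Theorem 4 confines all good codes for a channel to a few small sets of inputs, provided that the channel has a suitable system of output sets.

Theorem 4 adapts the container algorithm of Kleitman and Winston [13]. That algorithm has been used to count codes of given minimum distance [14], and Alon and Rödl [15] counted independent sets in a similar way from eigenvalues. For the BSC at low rates, our argument is essentially theirs combined with classical Krawtchouk estimates. Two further ingredients are needed in general. One is a container algorithm for the exact error probability, since on the straight line each codeword has exponentially many competitors and the union bound gives no converse. The other is Lemma 1, which removes the exponential loss from the Frankl–Rödl counting theorem [16] for positive definite joint types. Proofs are in Sec. V and the Appendix.

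We do not determine the reliability function. Our results say nothing about ensembles of very low entropy, such as linear codes.

## II. Preliminaries

Let $W$ be a DMC with finite alphabets $\mathcal X$ and $\mathcal Y$, and let $q=|\mathcal X|\ge2$. Logarithms are natural and $h$ is the binary entropy function. A code $\mathcal C_n=(\mathbf x_1,\dots,\mathbf x_M)$ has $M=\lceil e^{nR}\rceil$ codewords of length $n$. Its average error probability under maximum-likelihood decoding, with ties broken arbitrarily, is $P_{\rm e}(\mathcal C_n)$. Its exponent is $E_n(\mathcal C_n)=-\frac1n\log P_{\rm e}(\mathcal C_n)$.

The Bhattacharyya distance is
$$d_{\rm B}(x,x')=-\log\sum_y\sqrt{W(y|x)W(y|x')},$$
extended additively to sequences. For DMCs we assume throughout that
$$0<d_{\rm B}(x,x')<\infty\qquad\text{for }x\ne x'. \tag{1}$$
That is, the rows of $W$ are distinct and the zero-error capacity is zero. Let $d_{\max}=\max d_{\rm B}$.

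Fix a distribution $Q$ with full support and $n$-types $Q_n$ with $\max_x|Q_n(x)-Q(x)|\le1/n$. Codewords are drawn independently. They are uniform on the type class $\mathcal T(Q_n)$ in the *constant-composition ensemble*, and have law $Q^n$ in the *i.i.d. ensemble*. We write $\mathbb P$ for the law of the code. The symbol $n^{O(1)}$ denotes a factor between $n^{-b}$ and $n^b$ for a constant $b$. We use the standard estimates of the method of types [3].

For a distribution $P'$ on $\mathcal X^2$, let $I(P')$ be its mutual information and $d(P')$ the mean of $d_{\rm B}$. The expurgated exponent is $E_{\rm ex}(R,Q)=G(R,Q)-R$, where
$$G(R,Q)=\min\{I(P')+d(P'):\ P'_X=P'_{X'}=Q,\ I(P')\le R\}. \tag{2}$$
We often omit the arguments. Since $I$ is strictly convex on the couplings of $Q$, the minimizer is unique and therefore symmetric.

For $\alpha\ge0$, Lagrange multipliers show that the coupling minimizing $I+\alpha d$ has the form
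$$P_\alpha(x,x')=u(x)u(x')e^{-\alpha d_{\rm B}(x,x')},\qquad u>0. \tag{3}$$
These couplings are distinct, so $I(P_\alpha)$ increases strictly and continuously from zero. Put $R_{\rm x}=I(P_1)$. Let $\alpha=\alpha(R)$ solve $I(P_\alpha)=R$ if $R\le R_{\rm x}$, and let $\alpha=1$ otherwise. Then $P=P_\alpha$ attains (2), and
$$I(P)+\alpha d(P)=R+\alpha E_{\rm ex}. \tag{4}$$
By (3), $P$ is congruent as a matrix to Jelinek's matrix
$$B_\alpha=\big[e^{-\alpha d_{\rm B}(x,x')}\big]_{x,x'\in\mathcal X}.$$

We extend a symmetric $P'$ to a distribution on $\mathcal X^2\times\mathcal Y$ by
$$\Pi'(x,x',y)=P'(x,x')\,e^{d_{\rm B}(x,x')}\sqrt{W(y|x)W(y|x')}. \tag{5}$$
By symmetry, $\log\frac{W(Y|X')}{W(Y|X)}$ has mean zero under $\Pi'$. It follows that
$$D(\Pi'_{Y|X}\|W|\Pi'_X)+I_{\Pi'}(X';XY)=I(P')+d(P'). \tag{6}$$
Let $\Pi$ be the extension of $P$. Then $I_\Pi(X';Y|X)>0$, since otherwise $\Pi(\cdot|x,x')$ would equal both $W(\cdot|x)$ and $W(\cdot|x')$.

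When $\alpha=1$, the chain $X-Y-X'$ is Markov under $\Pi$, and $R_{\rm crit}=I_\Pi(X;Y)>R_{\rm x}$ is the critical rate for composition $Q$. On $[R_{\rm x},R_{\rm crit}]$, the function $E_{\rm ex}$ is a straight line and equals the random-coding exponent. For $R\ge R_{\rm crit}$, the sphere-packing bound shows that no codes of composition $Q$ beat the random-coding exponent [3]. We therefore take $0<R<R_{\rm crit}$.

## III. Discrete Memoryless Channels

Our main result locates a sharp threshold in the upper tail of the error exponent.

**Theorem 1.** *Let $0<R<R_{\rm crit}$. If $R\le R_{\rm x}$, assume that $B_{\alpha(R)}$ is positive definite. Consider the constant-composition ensemble, or the i.i.d. ensemble when $Q$ is a local maximizer of $E_{\rm ex}(R,\cdot)$. There are constants $c,k>0$ such that, for all large $n$,*
$$\mathbb P\big[P_{\rm e}(\mathcal C_n)\le n^{k}e^{-nE_{\rm ex}}\big]\ge n^{-kM}, \tag{7}$$
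$$\mathbb P\big[P_{\rm e}(\mathcal C_n)\le n^{-k}e^{-nE_{\rm ex}}\big]\le e^{-cnM}. \tag{8}$$
*Moreover, there is a family of at most $e^{M/n}$ subsets of $\mathcal X^n$, each containing a random codeword with probability at most $e^{-cn}$, with the following property. Every code of the ensemble that satisfies the inequality inside (8) has all but $M/n$ of its codewords in one member of the family.*

*Proof:* Sec. V-B.

Inequality (7) is ordinary expurgation, and the content of the theorem is (8). The order $nM$ cannot be increased unless the event is empty, because a single codebook already has probability $e^{-O(nM)}$. The matrix condition holds at every rate when $d_{\rm B}$ is constant off the diagonal. This includes all binary-input channels satisfying (1), and the $q$-ary symmetric and erasure channels.

The bound transfers to ensembles with arbitrary dependence among the codewords.

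**Corollary 1.** *Under the assumptions of Theorem 1, let $\mathbb Q$ be any distribution on codes with $D(\mathbb Q\|\mathbb P)\le\delta nM$. Then*
$$\mathbb Q\big[P_{\rm e}(\mathcal C_n)\le n^{-k}e^{-nE_{\rm ex}}\big]\le\delta/c+o(1).$$
*For $0<\delta<c$, the largest exponent attained by such ensembles is exactly $E_{\rm ex}$. This holds both for the ensemble-average error probability and for limits in probability of $E_n(\mathcal C_n)$.*

*Proof:* For any event $\mathcal E$, data processing gives $D(\mathbb Q\|\mathbb P)\ge\mathbb Q[\mathcal E]\log(1/\mathbb P[\mathcal E])-\log2$. With (8) this proves the display. For $\delta<c$, the complementary event has probability bounded away from zero, which bounds both kinds of exponent. Conditioning $\mathbb P$ on the event in (7) attains $E_{\rm ex}$ with divergence at most $kM\log n$. ∎

For constant-composition codes, $D(\mathbb Q\|\mathbb P)=M\log|\mathcal T(Q_n)|-H(\mathbb Q)$. Thus $\delta$ is the entropy given up per code symbol.

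The second consequence concerns any procedure, of any complexity, that tries to improve a random code.

**Corollary 2.** *Under the assumptions of Theorem 1, there is $\eta>0$ with the following property for large $n$. Draw $\lceil e^{\eta n}\rceil M$ independent codewords. With probability at least $1-e^{-cnM/2}$, every code obtained by selecting $M$ of them and changing at most $\eta nM$ symbols has error probability above $n^{-k}e^{-nE_{\rm ex}}$. In the constant-composition case, the changes must preserve the composition of each codeword.*

*Proof:* For $\eta\le1/2$, at most $e^{nMh(\eta)}q^{\eta nM}$ codes lie within $\eta nM$ changes of a given code in the ensemble. Each is at most $(\min Q)^{-\eta nM}$ times as likely as that code. There are at most $(e\lceil e^{\eta n}\rceil)^M$ selections, and the order of the codewords is irrelevant. For small $\eta$, the product of these factors is at most $e^{cnM/2}$. Apply (8) and the union bound. ∎

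To examine the role of the matrix condition, let $\underline J(\epsilon)$ and $\overline J(\epsilon)$ be the lower and upper limits of
$$-\frac1{nM}\log\mathbb P\big[E_n(\mathcal C_n)\ge E_{\rm ex}+\epsilon\big].$$
Theorem 1 gives $\overline J(\epsilon)=0$ for $\epsilon<0$ and $\underline J(\epsilon)\ge c$ for all $\epsilon>0$.

**Theorem 2.** *Consider the constant-composition ensemble with $0<R\le R_{\rm x}$.*

*(a) For every $\epsilon>0$, we have $\underline J(\epsilon)>0$.*

*(b) If $B_{\alpha(R)}$ has a negative eigenvalue, there is a constant $C$ such that $\overline J(\epsilon)\le C\epsilon$ for all small $\epsilon>0$.*

*Proof:* Sec. V-C.

Part (b) uses the old idea of expurgating with a multi-letter input distribution [1], [7]. We include it to show that the hypothesis of Theorem 1 cannot be dropped. The determinant of $B_\alpha$ is analytic in $\alpha$ and tends to $1$ as $\alpha\to\infty$, so it has finitely many zeros in $[0,1]$. For every $W$ and $Q$, Theorems 1 and 2 therefore decide whether the constant-composition ensemble has a jump, at all but finitely many rates in $(0,R_{\rm crit})$.

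Both alternatives occur. For the channel with rows $(1-p,p)$, $(\frac12,\frac12)$, $(p,1-p)$ and small $p$, we have $d_{\rm B}(1,3)>4d_{\rm B}(1,2)$. The vector $(1,-2,1)$ then shows that $B_\alpha$ has a negative eigenvalue for small $\alpha$.

The jump can also be to a finite value. For square prime powers $q\ge49$, algebraic-geometry codes exceed the Gilbert–Varshamov distance at some rates [17]. By the union bound, they beat $E_{\rm ex}$ on $q$-ary symmetric channels with sufficiently small noise. A suitable translate of such a code has a polynomial fraction of its codewords in $\mathcal T(Q_n)$, for uniform $Q$. Hence $c\le\underline J(\epsilon)\le\log q$ for small $\epsilon>0$ at those rates.

We close the section with an explicit constant.

**Theorem 3.** *Consider the BSC with crossover probability $0<p<1/2$, the uniform i.i.d. ensemble, and $0<R<R_{\rm crit}$. Let $Z=2\sqrt{p(1-p)}$, let $\delta_{\rm GV}<1/2$ solve $h(\delta_{\rm GV})=\log2-R$, and put*
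$$\delta=\max\Big\{\delta_{\rm GV},\frac Z{1+Z}\Big\},\qquad c_*=\frac12\Big[h(\delta)+h\Big(\frac12-\sqrt{\delta(1-\delta)}\Big)-\log2\Big].$$
*Then (8) holds, for some $k$ and all large $n$, with any $c<c_*$ if $R\le R_{\rm x}$, and with any $c<\min\{c_*,R_{\rm crit}-R\}$ if $R>R_{\rm x}$.*

*Proof:* Sec. V-D.

The constant $c_*$ is half the distance between the first linear-programming bound [18] and the Gilbert–Varshamov bound at relative distance $\delta$. At rate $1/2$ bit and $p\le0.003$ it exceeds $0.097$ bits. So at most $2^{0.903\,nM}$ of the $2^{nM}$ binary codebooks beat the expurgated exponent by a fixed amount, once $n$ is large.

## IV. General Channels

In this section $W$ is any channel with finite input and output sets, and $\mathcal T$ is a set of inputs. We describe the structure that the converse requires.

**Definition 1.** A *shell system* on $\mathcal T$ with positive parameters $(\sigma,\phi,\iota)$ consists of output sets $S_{\mathbf x}$ and $S_{\mathbf x\mathbf x'}=S_{\mathbf x'\mathbf x}\subset S_{\mathbf x}\cap S_{\mathbf x'}$, with $S_{\mathbf x\mathbf x}=\emptyset$, such that:

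1. All $S_{\mathbf x}$ have the same size $s$, and $W(\mathbf y|\mathbf x)=\sigma/s$ for $\mathbf y\in S_{\mathbf x}$.
2. Each $\mathbf y\in S_{\mathbf x}$ lies in $S_{\mathbf x\mathbf x'}$ for exactly $\phi|\mathcal T|$ inputs $\mathbf x'$.
3. The overlaps $f(\mathbf x,\mathbf x')=|S_{\mathbf x\mathbf x'}|/s$ are at most $\iota$.

For $0<a,\omega\le1$, the system is *$(a,\omega)$-dense* if every $A\subset\mathcal T$ with $|A|\ge a|\mathcal T|$ satisfies
$$\sum_{\mathbf x,\mathbf x'\in A}f(\mathbf x,\mathbf x')\ge\omega\phi|A|^2.$$

By property 2, the matrix $\Gamma=f/(\phi|\mathcal T|)$ is symmetric and stochastic. Suppose that it has no eigenvalue below $-a/2$. Splitting the indicator of $A$ into its mean and the remainder, as in Hoffman's bound, gives
$$\mathbf 1_A^{\sf T}\Gamma\mathbf 1_A\ge\frac{|A|^2}{|\mathcal T|}-\frac a2|A|. \tag{9}$$
The system is then $(a,\frac12)$-dense. Only the negative eigenvalues matter. In our applications the second largest eigenvalue is far too large to be useful.

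**Theorem 4.** *Let $\mathcal T$ carry an $(a,\omega)$-dense shell system, and let $0<\kappa<1$. Assume that $\kappa\le\omega a/2$, or that every nonzero value of $f$ exceeds $\kappa$. Put*
$$L=\frac{4(\kappa+\iota)}{\omega\phi}\log_2\frac2a.$$
*One can assign to each $F\subset\mathcal T$ a set $A(F)\subset\mathcal T$, with $|A(F)|\le a|\mathcal T|$, such that the following holds. For every code with $M$ codewords and error probability at most $t$, there is a set $F$ with $|F|\le L$ for which at most*
$$L+\frac{2Mt}{\kappa\sigma}$$
*codewords, counted with multiplicity, lie in $\mathcal T\setminus A(F)$.*

*Proof:* Sec. V-A.

When $L\ll M$, a negligible part of a good code determines a small set that contains almost all of its codewords in $\mathcal T$. Independent codewords are very unlikely to behave in this way.

## V. Proofs of Theorems

### A. Proof of Theorem 4

*1) Removing exposed codewords.* Consider only messages whose codewords lie in $\mathcal T$. Call a message *exposed* if more than $\kappa s$ outputs in its shell also lie in the shell of another message. Let $n_{\mathbf y}$ be the number of messages whose shells contain $\mathbf y$. At most one of them is decoded at $\mathbf y$, so
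$$Mt\ge\frac\sigma s\sum_{\mathbf y}(n_{\mathbf y}-1)^+\ge\frac\sigma{2s}\sum_{\mathbf y:\,n_{\mathbf y}\ge2}n_{\mathbf y}.$$
Each exposed message contributes more than $\kappa s$ to the last sum. Hence at most $2Mt/(\kappa\sigma)$ messages are exposed.

Since $\kappa<1$, the other messages have distinct codewords. They form a set $\mathcal G$ in which each member has at most a fraction $\kappa$ of its shell covered by the shells of the other members.

*2) The algorithm.* Assume first that $\kappa\le\omega a/2$. Start with $A=\mathcal T$ and $F=U=\emptyset$, and give each input zero credit. While $|A|>a|\mathcal T|$, perform the following round.

1. Choose $\mathbf x\in A$ maximizing $\sum_{\mathbf x'\in A}f(\mathbf x,\mathbf x')$, breaking ties by a fixed order, and remove it from $A$.
2. If $\mathbf x\notin\mathcal G$, end the round. Otherwise add $\mathbf x$ to $F$, and add $|S_{\mathbf x\mathbf x'}\setminus U|/s$ to the credit of each $\mathbf x'\in A$.
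3. Replace $U$ by $U\cup S_{\mathbf x}$, and remove from $A$ every input whose credit exceeds $\kappa$.

The algorithm runs identically when $\mathcal G$ is replaced by the final set $F$. The final set $A$ is therefore a function $A(F)$ of $F$ alone, defined for arbitrary $F$ by running the algorithm on $F$.

The credits of an input $\mathbf x'$ come from disjoint subsets of $S_{\mathbf x'}$, each lying in the shell of another member of $\mathcal G$. So a member of $\mathcal G$ is never removed in step 3, and $\mathcal G\subset F\cup A(F)$.

*3) The size of $F$.* Consider a round with $\mathbf x\in\mathcal G$, and let $A$ and $U$ denote the sets at its start. Density gives $\sum_{\mathbf x'\in A}f(\mathbf x,\mathbf x')\ge\omega\phi|A|$. Since $U$ is a union of shells of other members of $\mathcal G$, property 2 gives
$$\frac1s\sum_{\mathbf x'\in\mathcal T}|S_{\mathbf x\mathbf x'}\cap U|=\phi|\mathcal T|\frac{|S_{\mathbf x}\cap U|}s\le\kappa\phi|\mathcal T|\le\frac{\omega\phi|A|}2.$$
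Thus the round distributes a total credit of at least $\omega\phi|A|/2$.

No input ever receives more than $\kappa+\iota$ in total. The rounds that start with $2^{-j-1}<|A|/|\mathcal T|\le2^{-j}$ therefore distribute at most $(\kappa+\iota)2^{-j}|\mathcal T|$ altogether. At most $4(\kappa+\iota)/(\omega\phi)$ of them add an element to $F$. There are at most $\log_2(2/a)$ relevant values of $j$, so $|F|\le L$.

If instead every nonzero value of $f$ exceeds $\kappa$, then $f$ vanishes on $\mathcal G\times\mathcal G$. In step 2, give the full credit $f(\mathbf x,\mathbf x')$. Members of $\mathcal G$ receive no credit, no credit is lost to $U$, and the same count applies. ∎

### B. Proof of Theorem 1

We need three lemmas. For a symmetric joint type $\hat P$, let $\Gamma_{\hat P}$ be the stochastic matrix on the type class of its marginal that moves $\mathbf x$ to a uniformly chosen $\mathbf x'$ for which $(\mathbf x,\mathbf x')$ has type $\hat P$.

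**Lemma 1.** *Let $P$ be a distribution on $\mathcal X^2$ that has positive entries and is symmetric and positive definite as a matrix. There are $c_0>0$ and a neighborhood of $P$ such that, for all large $n$ and every symmetric $n$-type $\hat P$ in the neighborhood, $\Gamma_{\hat P}$ has no eigenvalue below $-e^{-c_0n}$.*

*Proof:* Appendix A.

By (9), every set of density at least $e^{-c_0n/2}$ thus contains at least $1-o(1)$ times its proportional share of the pairs of type $\hat P$.

In the constant-composition case, let $\mathcal Q_n=\{Q_n\}$. In the i.i.d. case, let $\mathcal Q_n$ be the set of $n$-types in a sufficiently small fixed neighborhood of $Q$, on which $G(R,\cdot)\le G(R,Q)$.

**Lemma 2.** *Let $0<R<R_{\rm crit}$. There are constants $b,g,\theta_0>0$ such that, for all large $n$, all $\theta\in[0,\theta_0]$ and all $Q'\in\mathcal Q_n$, the class $\mathcal T(Q')$ carries a shell system for $W^n$ with*
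$$\sigma\phi\ge n^{-b}e^{-n(G+\theta d_{\max})},\qquad \frac\iota\phi\le n^be^{n(1-\theta)R},\qquad M\phi\le e^{-gn}, \tag{10}$$
*where $G=G(R,Q)$. If $R\le R_{\rm x}$, its matrix is $\Gamma=\Gamma_{\hat P}$ for a symmetric type $\hat P$ with entries bounded below by a positive constant. If $R>R_{\rm x}$, or if $B_{\alpha(R)}$ is positive definite, then $\Gamma$ has no eigenvalue below $-e^{-gn}$.*

*Proof:* Appendix B.

**Lemma 3.** *Let $0<\alpha\le1$, and let $\Xi=\mathbb E\big[e^{-\alpha d_{\rm B}(\mathbf X,\mathbf X')}\big]$ for independent $\mathbf X,\mathbf X'$ with a common law $\nu$. A code of $M$ independent codewords with law $\nu$ satisfies $P_{\rm e}\le(8M\Xi)^{1/\alpha}$ with probability at least $\frac124^{-M}$.*

*Proof:* Appendix C.

*1) The upper bound.* Put $j=q+5$ and
$$\theta=\frac{(b+j)\log n}{nR},\qquad k\ge2j+b+\frac{(b+j)d_{\max}}R,\qquad t=n^{-k}e^{-nE_{\rm ex}}.$$
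For each $Q'\in\mathcal Q_n$, take the system of Lemma 2 and set $\kappa=n^jt/\sigma$. Since $G=E_{\rm ex}+R$, the first two inequalities in (10) give
$$\kappa/\phi\le Mn^{-j},\qquad \iota/\phi\le Mn^{-j}.$$
In particular, $\kappa\le M\phi\le e^{-gn}$. By (9), Theorem 4 applies with $a=4e^{-gn}$ and $\omega=1/2$. It gives $L=O(Mn^{1-j})$ and $2Mt/(\kappa\sigma)=2Mn^{-j}$.

There are at most $(n+1)^q$ type classes. Hence, for large $n$, every code of the ensemble with $P_{\rm e}\le t$ has a set $F\subset\mathcal X^n$ with $|F|\le M/n^3$ such that all but $M/n$ of its codewords lie in
$$A^*(F)=\bigcup_{Q'\in\mathcal Q_n}A\big(F\cap\mathcal T(Q')\big)\ \cup\ \{\mathbf x:\text{the type of }\mathbf x\text{ is not in }\mathcal Q_n\}.$$
The number of possible sets $F$ is at most $(q^n+1)^{M/n^3}\le e^{M/n}$.

A random codeword is uniform on its type class, and its type lies outside $\mathcal Q_n$ with zero or exponentially small probability. It therefore belongs to $A^*(F)$ with probability at most $a^*=e^{-2cn}$, for some $c>0$. This proves the last assertion of the theorem. A union bound over $F$ and over the set of exceptional messages gives
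$$\mathbb P[P_{\rm e}(\mathcal C_n)\le t]\le e^{M/n}\,2^M\,(a^*)^{M(1-1/n)}, \tag{11}$$
which is at most $e^{-cnM}$ for large $n$.

*2) The lower bound.* By (3), we have $I(P)+\alpha d(P)=2\sum_xQ(x)\log(u(x)/Q(x))$. Together with (3), (4) and $|Q_n-Q|\le1/n$, this shows that all $\mathbf x,\mathbf x'\in\mathcal T(Q_n)$ satisfy
$$e^{-\alpha d_{\rm B}(\mathbf x,\mathbf x')}\le C\,e^{-n(R+\alpha E_{\rm ex})}\prod_{i=1}^n\frac{P(x_i,x_i')}{Q(x_i)Q(x_i')} \tag{12}$$
for a constant $C$. The product has mean $1$ under $Q^n\times Q^n$, and $Q^n(\mathcal T(Q_n))=n^{O(1)}$. So the uniform law on $\mathcal T(Q_n)$ has $\Xi\le n^{O(1)}e^{-n(R+\alpha E_{\rm ex})}$.

After increasing $k$ if necessary, Lemma 3 gives (7) for the constant-composition ensemble. In the i.i.d. ensemble, all codewords lie in $\mathcal T(Q_n)$ with probability $n^{-O(M)}$, and (7) follows by conditioning on this event. ∎

### C. Proof of Theorem 2

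*1) Part (a).* We use the following case of the Frankl–Rödl theorem [16, Th. 1.15]. For all $\eta,\gamma>0$ there is $c'>0$ with this property for large $n$: if $\hat P$ is a joint type with entries at least $\eta$ and both marginals $Q_n$, and $A\subset\mathcal T(Q_n)$ has density at least $e^{-c'n}$, then $A\times A$ contains at least a fraction $e^{-\gamma n}$ of the pairs of type $\hat P$.

Apply Lemma 2 with $\theta=\min\{\theta_0,\epsilon/(4d_{\max})\}$, and put $\gamma=\frac12\min\{\epsilon/2,\theta R,g/2\}$. By the quoted theorem, the system is $(a,\omega)$-dense with $a=e^{-c'n}$ and $\omega=e^{-\gamma n}$. We may assume that $c'\le g/4$.

Set $t=e^{-n(E_{\rm ex}+\epsilon)}$ and $\kappa=e^{n\epsilon/4}t/\sigma$. Then (10) gives $\kappa/\phi\le n^be^{n(R-\epsilon/2)}$, so $\kappa\le M\phi\le\omega a/2$ for large $n$. Both $L$ and $2Mt/(\kappa\sigma)$ are exponentially smaller than $M$. Theorem 4 and the count leading to (11), with $a^*=a$, give $\underline J(\epsilon)\ge c'$.

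*2) Part (b).* The stochastic matrix $P(x'|x)$ is similar to a symmetric matrix congruent to $B_\alpha$, so it has an eigenvalue $\lambda<0$. Let $v$ be a corresponding eigenfunction with $\mathbb E_Q[v^2]=1$. It is orthogonal to the constants, so $\mathbb E_Q[v]=0$. For small $\tau>0$,
$$\mu(x_1,x_2,x_3)=Q(x_1)Q(x_2)Q(x_3)\big(1+\tau v(x_1)v(x_2)v(x_3)\big)$$
is a positive distribution with all three marginals equal to $Q$. It satisfies
$$3H(Q)-H(\mu)=D(\mu\|Q^3)\le\tau^2,\qquad \mathbb E_{\mu\times\mu}\bigg[\prod_{i=1}^3\frac{P(X_i,X_i')}{Q(X_i)Q(X_i')}\bigg]=1+\tau^2\lambda^3.$$

Let $m=\lfloor n/3\rfloor-\lceil1/\min Q\rceil$. Let $\mathcal T'$ consist of the sequences that begin with $\lfloor m\mu(\mathbf z)\rfloor$ copies of each block $\mathbf z\in\mathcal X^3$, in any order, and end with a fixed suffix of bounded length that makes the composition $Q_n$. Such a suffix exists because the blocks use each letter $x$ at most $3mQ(x)\le nQ_n(x)$ times.

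By the method of types, $|\mathcal T'|/|\mathcal T(Q_n)|\ge n^{O(1)}e^{-n\tau^2/3}$. Also, the uniform law on $\mathcal T'$ is at most a polynomial factor times the law of independent $\mu$-blocks followed by the suffix. By (12), it has
$$\Xi\le n^{O(1)}e^{-n(R+\alpha E_{\rm ex})}\big(1-\tau^2|\lambda|^3\big)^{n/3}.$$
Choose $\tau^2=3\alpha\epsilon/|\lambda|^3$. Since $-\log(1-3\alpha\epsilon)>3\alpha\epsilon$, we have $(8M\Xi)^{1/\alpha}\le e^{-n(E_{\rm ex}+\epsilon)}$ for large $n$. Condition on all codewords lying in $\mathcal T'$ and apply Lemma 3. This gives $\overline J(\epsilon)\le\tau^2/3=\alpha\epsilon/|\lambda|^3$. ∎

### D. Proof of Theorem 3

Here $G=\log2-h(\delta)-\delta\log Z$ and $\log2-h(\delta)\le R$, with equality in the latter if $R\le R_{\rm x}$. Take $\mathcal T=\{0,1\}^n$. Let $\ell$ be the smallest even integer above $\delta n+b\log n$, where the constant $b$ is large enough that $2^n/\binom n\ell\le Mn^{-6}$. Choose $w$ so that $w-\ell/2$ is a mode of the binomial law with parameters $n-\ell$ and $p$.

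Let $S_{\mathbf x}$ be the Hamming sphere of radius $w$ around $\mathbf x$. Put $S_{\mathbf x\mathbf x'}=S_{\mathbf x}\cap S_{\mathbf x'}$ if the two words are at distance $\ell$, and $S_{\mathbf x\mathbf x'}=\emptyset$ otherwise. This is a shell system in which $f$ has a single nonzero value $\iota$, and
$$\phi=2^{-n}\binom w{\ell/2}\binom{n-w}{\ell/2},\qquad\frac\phi\iota=2^{-n}\binom n\ell,\qquad\sigma\iota\ge\frac{Z^\ell}{(n+1)^2}.$$
Hence $\sigma\phi\ge n^{O(1)}e^{-nG}$ and $\iota/\phi\le Mn^{-6}$.

The eigenvalues of $\Gamma$ are $K_\ell(i)/\binom n\ell$ for $0\le i\le n$, where $K_\ell$ is the Krawtchouk polynomial. Its zeros lie in the interval $|i/n-\frac12|\le\sqrt{\delta(1-\delta)}+o(1)$ [18]. Since $\ell$ is even, it is positive outside this interval. Inside it, the identity $\sum_i\binom niK_\ell(i)^2=2^n\binom n\ell$ gives
$$\frac{|K_\ell(i)|}{\binom n\ell}\le\bigg(\frac{2^n}{\binom n\ell\binom ni}\bigg)^{1/2}\le e^{-nc_*+o(n)}.$$
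By (9), the system is $(a,\frac12)$-dense with $a=e^{-nc_*+o(n)}$.

Let $t=n^{-k}e^{-nE_{\rm ex}}$ and $\kappa=n^6t/\sigma$. Then $\kappa\le n^{O(1)-k}M\phi$, where the $O(1)$ does not depend on $k$. Take $k$ large enough that $\kappa\le n^{-6}M\phi$.

If $R\le R_{\rm x}$, then $\iota=n^{O(1)}M\phi$. Increasing $k$ gives $\kappa<\iota$, which is the second alternative in Theorem 4.

If $R>R_{\rm x}$, then $w/n$ tends to $\beta=\sqrt p/(\sqrt p+\sqrt{1-p})$, and $\delta=2\beta(1-\beta)$. It follows that $-\frac1n\log\phi\to\log2-h(\beta)=R_{\rm crit}$. The first alternative then holds after enlarging $a$ to $\exp(-n\min\{c_*,R_{\rm crit}-R\}+o(n))$.

In both cases $L=O(Mn^{-5})$, and the count (11) with $a^*=a$ completes the proof. ∎

## Appendix: Proofs of Lemmas

### A. Proof of Lemma 1

We first show that $\Gamma=\Gamma_{\hat P}$ is nonnegative on functions of a small linear number of coordinates. The induction used for this is an operator-valued version of Dobrushin's argument for polymer partition functions [19]. We then bound the remaining eigenvalues through their multiplicities. Trace arguments of this kind on type classes appear in [20].

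Choose a neighborhood of $P$ and a constant $\Lambda\ge1$ such that every symmetric $\hat P$ in the neighborhood has entries and eigenvalues at least $1/\Lambda$. Put $\ell=\lfloor n/(8\Lambda^2)\rfloor$.

*1) The law of $\ell$ coordinates is positive definite.* Let $(\mathbf X,\mathbf X')$ be uniform on the pairs of type $\hat P$. Let $J$ be the joint law of their first $\ell$ coordinates, viewed as a matrix indexed by $\mathcal X^\ell$. Fix one pair $(\mathbf x,\mathbf x')$ of type $\hat P$, and let $E_j$ be the $q\times q$ matrix with a single $1$ in position $(x_j,x_j')$. Then $J$ is a positive multiple of
$$\sum_{j_1,\dots,j_\ell\ \rm distinct}E_{j_1}\otimes\cdots\otimes E_{j_\ell}=\sum_\pi\bigotimes_{b\in\pi}\Big[(-1)^{|b|-1}(|b|-1)!\sum_{j=1}^nE_j^{\otimes b}\Big].$$
Here $\pi$ ranges over the partitions of $\{1,\dots,\ell\}$, and $E_j^{\otimes b}$ acts on the tensor factors in the block $b$. The identity is Möbius inversion on the partition lattice, applied entry by entry.

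Divide by $n^\ell$ and multiply on both sides by $(\hat P^{-1/2})^{\otimes\ell}$. Since $\frac1n\sum_jE_j=\hat P$, each singleton block becomes the identity. A block with $|b|\ge2$ becomes
$$w_b=(-1)^{|b|-1}\frac{(|b|-1)!}{n^{|b|}}\sum_j\big(\hat P^{-1/2}E_j\hat P^{-1/2}\big)^{\otimes b},\qquad\|w_b\|\le\frac{(|b|-1)!\,\Lambda^{|b|}}{n^{|b|-1}}.$$
The norm is the operator norm. Each $w_b$ is symmetric because $\hat P$ is symmetric. We regard it as acting on all $\ell$ factors, as the identity outside $b$.

For $V\subset\{1,\dots,\ell\}$ and $z\in[0,1]$, let $Z_V$ be the sum of $\prod_bzw_b$ over all families of disjoint subsets $b\subset V$ of size at least two. The empty family contributes the identity $\mathrm{Id}$. Operators on disjoint blocks commute, so $Z_V$ is symmetric. For $i\in V$,
$$Z_V=Z_{V\setminus i}+\sum_{b\subset V:\ i\in b,\ |b|\ge2}zw_bZ_{V\setminus b}.$$

We claim that every $Z_V$ is invertible and that $\|Z_{V\setminus i}Z_V^{-1}\|\le2$. We have $Z_\emptyset=\mathrm{Id}$. Assume the claim for all sets smaller than $V$. Removing the elements of $b\setminus i$ one at a time expresses $Z_{V\setminus b}Z_{V\setminus i}^{-1}$ as a product of $|b|-1$ factors, each of norm at most $2$. Therefore
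$$\big\|Z_VZ_{V\setminus i}^{-1}-\mathrm{Id}\big\|\le\sum_{r\ge1}\binom{\ell-1}r\frac{r!\,\Lambda^{r+1}}{n^r}2^r\le\Lambda\sum_{r\ge1}\Big(\frac{2\Lambda\ell}n\Big)^r\le\frac13.$$
This proves the claim for $V$.

The matrix $Z_{\{1,\dots,\ell\}}$ is symmetric, continuous in $z$, never singular, and equal to $\mathrm{Id}$ at $z=0$. It is therefore positive definite at $z=1$, where it is congruent to a positive multiple of $J$. So $J$ is positive definite.

*2) Negative eigenvalues have large multiplicity.* Let $\lambda<0$ be an eigenvalue of $\Gamma$, with eigenspace $\mathcal E$. Since $\Gamma$ commutes with coordinate permutations, $\mathcal E$ is a representation of the symmetric group $S_n$. We use the following standard facts [21].

- The irreducible representations in the space of functions on a type class are indexed by partitions $\xi$ of $n$ with at most $q$ parts.
- If $\xi_1\ge n-\ell$, the representation $\xi$ contains a nonzero vector fixed by $S_{n-\ell}$.
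- Its dimension is $n!\prod_{i<j}(l_i-l_j)/\prod_il_i!$, where $l_i=\xi_i+q-i$ for $1\le i\le q$.

A function on the type class that is fixed by all permutations of the last $n-\ell$ coordinates depends only on the first $\ell$. For such a function $\varphi$, step 1 gives $\mathbb E[\varphi(\mathbf X)\varphi(\mathbf X')]=\varphi^{\sf T}J\varphi\ge0$. So no nonzero function of this kind lies in $\mathcal E$, and every constituent $\xi$ of $\mathcal E$ has $\xi_1<n-\ell$.

For such $\xi$, we have $H(\xi/n)\ge-\log(\xi_1/n)\ge\ell/n$. The dimension formula gives
$$\dim\mathcal E\ge(n+q)^{-q^2}\frac{n!}{\prod_i\xi_i!}\ge n^{O(1)}e^{nH(\xi/n)}\ge n^{O(1)}e^{\ell}. \tag{13}$$

*3) The trace bound.* Let $\hat V(x'|x)$ be the conditional distribution of $\hat P$. The conditional type class of $\mathbf x$ has $\hat V^n(\cdot|\mathbf x)$-probability at least $(n+1)^{-q^2}$. Hence $\Gamma(\mathbf x,\mathbf x')\le(n+1)^{q^2}\hat V^n(\mathbf x'|\mathbf x)$. Summing over closed walks of length $2r$ gives
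$$\lambda^{2r}\dim\mathcal E\le\operatorname{tr}\Gamma^{2r}\le(n+1)^{2rq^2}\big(\operatorname{tr}\hat V^{2r}\big)^n.$$
The entries of $\hat V$ are at least $1/\Lambda$, so $\operatorname{tr}\hat V^{2r}\to1$ as $r\to\infty$, uniformly on the neighborhood. Fix $r$ such that $\log\operatorname{tr}\hat V^{2r}\le1/(16\Lambda^2)$. With (13), this gives $\lambda^{2r}\le n^{O(1)}e^{-n/(16\Lambda^2)}$. The lemma follows with $c_0=1/(40r\Lambda^2)$. ∎

### B. Proof of Lemma 2

Let $\bar Q=Q$ in the constant-composition case and $\bar Q=Q'$ in the i.i.d. case. Let $\bar P$ attain $G(R,\bar Q)\le G$. As the neighborhood of $Q$ shrinks, every limit point of $\bar P$ is feasible in (2) and has value at most $G$. By uniqueness, $\bar P$ is uniformly close to $P$.

The extensions (5) used below therefore have the same support as $\Pi$, with entries bounded away from zero on it. Rounding them to $n$-types changes all information quantities by $O(1/n)$. All constants are uniform in $Q'$ and $\theta$.

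*1) The case $R\le R_{\rm x}$.* Put $P'=(1-\theta)\bar P+\theta\,\bar Q\times\bar Q$. By convexity,
$$I(P')\le(1-\theta)R,\qquad I(P')+d(P')\le G+\theta d_{\max}. \tag{14}$$
Let $\Pi'$ be the extension (5) of $P'$. Round $n\Pi'(x,x',y)$ down for $x\ne x'$, and adjust the entries with $x=x'$ by $O(1)$. This produces an $n$-type $\hat\Pi$ with $X$-marginal $Q'$ that is symmetric in $X$ and $X'$. Define
$$S_{\mathbf x}=\{\mathbf y:(\mathbf x,\mathbf y)\text{ has type }\hat\Pi_{XY}\},\qquad S_{\mathbf x\mathbf x'}=\{\mathbf y:(\mathbf x,\mathbf x',\mathbf y)\text{ has type }\hat\Pi\}.$$

By permutation symmetry, this is a shell system with $\Gamma=\Gamma_{\hat P}$, where $\hat P=\hat\Pi_{XX'}$. Take $\iota$ to be the single nonzero value of $f$. The method of types gives
$$\sigma=n^{O(1)}e^{-nD(\Pi'_{Y|X}\|W|\bar Q)},\qquad\phi=n^{O(1)}e^{-nI_{\Pi'}(X';XY)},\qquad\frac\phi\iota=n^{O(1)}e^{-nI(P')}.$$
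The first two inequalities in (10) follow from (6) and (14). The third holds when $\theta_0$ and the neighborhood are small, because
$$I_\Pi(X';XY)=R+I_\Pi(X';Y|X)>R.$$
If $B_{\alpha(R)}$ is positive definite, then so is $P$. Lemma 1 gives the eigenvalue bound, after decreasing $g$, $\theta_0$ and the neighborhood if necessary.

*2) The case $R>R_{\rm x}$.* Now $I(\bar P)<R$, so $\bar P$ has the form (3) with $\alpha=1$. Its extension $\bar\Pi$ makes $X-Y-X'$ a Markov chain. Writing $\bar I=I_{\bar\Pi}(X;Y)$, identity (6) becomes
$$D(\bar\Pi_{Y|X}\|W|\bar Q)+\bar I=G(R,\bar Q)\le G. \tag{15}$$

Round $\bar\Pi_{XY}$ to a type with input marginal $Q'$, and let $S_{\mathbf x}$ be the set of outputs having this joint type with $\mathbf x$. Put $r=(R+R_{\rm x})/2$. Let $S_{\mathbf x\mathbf x'}=S_{\mathbf x}\cap S_{\mathbf x'}$ if the empirical mutual information of $(\mathbf x,\mathbf x')$ is at most $r$, and let it be empty otherwise. Since $r<R_{\rm crit}\le H(Q)$, we have $S_{\mathbf x\mathbf x}=\emptyset$. By permutation symmetry, this is a shell system.

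Fix $\mathbf y\in S_{\mathbf x}$. The inputs $\mathbf x'$ with $\mathbf y\in S_{\mathbf x'}$ form a fraction $\bar\phi=n^{O(1)}e^{-n\bar I}$ of $\mathcal T(Q')$. Among them, those for which $(\mathbf x,\mathbf x',\mathbf y)$ has a given type $\tilde\Pi$ form a fraction at most $n^{O(1)}e^{-nI_{\tilde\Pi}(X;X'|Y)}$.

The only distribution whose $XY$- and $X'Y$-marginals both equal $\Pi_{XY}$ and which has $I(X;X'|Y)=0$ is $\Pi$ itself. It has $I(X;X')=R_{\rm x}<r$. By compactness, there is $c_1>0$ such that, for a small enough neighborhood and large $n$, every type $\tilde\Pi$ as above with $I(X;X')\ge r$ has $I(X;X'|Y)\ge2c_1$. Hence
$$(1-e^{-c_1n})\bar\phi\le\phi\le\bar\phi. \tag{16}$$

The first inequality in (10) follows from (15) and (16). The third holds because $\bar I$ is close to $R_{\rm crit}>R$.

For the second, split $S_{\mathbf x\mathbf x'}$ according to the type $\tilde\Pi$ of $(\mathbf x,\mathbf x',\mathbf y)$. Each part is at most a fraction $n^{O(1)}e^{-nI_{\tilde\Pi}(X';Y|X)}$ of $S_{\mathbf x}$, and
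$$I_{\tilde\Pi}(X';Y|X)\ge I_{\tilde\Pi}(X';Y)-I_{\tilde\Pi}(X;X')\ge\bar I-r-O(1/n).$$
So we may take $\iota\le n^{O(1)}e^{nr}\phi$, which suffices if $\theta_0\le1-r/R$.

Finally, $\bar f(\mathbf x,\mathbf x')=|S_{\mathbf x}\cap S_{\mathbf x'}|/s$ is a Gram matrix and hence positive semidefinite. The difference $\bar f-f$ is symmetric and nonnegative, with row sums $(\bar\phi-\phi)|\mathcal T(Q')|$. Its norm equals this row sum. By (16), the eigenvalues of $\Gamma$ are therefore at least $-(\bar\phi-\phi)/\phi\ge-2e^{-c_1n}$. Taking $g<c_1$ completes the proof. ∎

### C. Proof of Lemma 3

This is Gallager's expurgation argument [1]. Draw $2M$ independent codewords, and let $\xi_m=\sum_{j\ne m}e^{-\alpha d_{\rm B}(\mathbf X_m,\mathbf X_j)}$. By Markov's inequality, $\xi_m>8M\Xi$ with probability at most $1/4$. The expected number of such indices is at most $M/2$. So, with probability at least $1/2$, there are $M$ indices with $\xi_m\le8M\Xi$.

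In the code formed by these indices, the union and Bhattacharyya bounds show that message $m$ has error probability at most
$$\sum_{j\ne m}e^{-d_{\rm B}(\mathbf X_m,\mathbf X_j)}\le\xi_m^{1/\alpha}\le(8M\Xi)^{1/\alpha}.$$
There are at most $4^M$ subsets of size $M$, and they all give codes with the same law. A union bound over them proves the lemma. ∎
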